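# WEAK WATERMARKS AND CONVEX DETECTORS: HOW FAR DOUBLE-SIDED EMBEDDING CAN BE IMPROVED

Claude

*Autonomous unpublished manuscript*

# ABSTRACT

Zhong's double-sided watermark uses the host signal without rejecting it, and can therefore be embedded at the full strength that a perceptual mask allows. This work asks how far that idea can be taken. We allow every embedder that respects the mask, and every detector whose "unmarked" region is convex. These detectors are the banks of linear correlators, of any size.

The host coefficients are i.i.d., the attack is Gaussian, and the miss probability is held below a fixed level. The embedding strength $a$ and the noise level $\sigma$ tend to zero as the length $N$ grows. For regular hosts with an exponential moment, including generalized Gaussian hosts of shape $c\ge1$, the least false alarm probability is $e^{-(1+o(1))NK}$ whenever $NK\gg\ln N$, where

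$$K=\max_{\theta\ge0}\{a\mu\theta-\sigma^2\theta^2/2-\kappa\theta^4/8\}.$$

Here $\mu$ is the mean mask, and $\kappa=Var(X^2)$ for a symmetric host. Under no attack the exponent is thus of order $a^{4/3}$, against $a^2$ for the double-sided scheme. A full-strength multi-sided scheme attains it, and no convex detector improves the constant.

For $c<1$ we find a second limit, which the double-sided scheme already attains when $a$ is fixed. For a constant mask and $c\ge1$, we also locate the noise level at which nonconvex, quantization-like detection begins to pay.

# Chapter 1 Introduction

## 1.1 Background

A spread spectrum embedder adds a pattern to the host, and the detector correlates the received signal with that pattern. The host then acts as noise. Quantization schemes cancel this noise, but the amount that they add is dictated by the host and not by the perceptual mask.

Zhong's dissertation [1] proposes a third way. The embedder adds the pattern or its negative, whichever agrees better with the host, and the detector thresholds the absolute correlation. Each coefficient can be moved by its whole perceptual allowance. The dissertation asks whether better rules without host interference rejection exist [1, Section 6.8]. It also asks how spread spectrum compares with quantization under a maximum embedding strength [1, Section 9.2].

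## 1.2 Earlier work

**(1) Side-informed detection.** Merhav and Sabbag [2] studied the same sign embedder and found the best scheme whose detector uses one correlation and the energy. Its error exponents for Gaussian hosts were worked out in [3, 4]. Liu and Moulin [5] gave exponents for quantization schemes. Furon [6] derived polynomial and sinusoidal detectors from a local optimality condition. These works study particular detector structures, mostly nonconvex, and do not give the limit of arbitrary correlator banks.

**(2) Convex sets.** Ball [7] and Nazarov [8] showed that the largest Gaussian perimeter of a convex set in $\mathbb R^N$ is of order $N^{1/4}$; the lower constant was recently improved in [9]. Livshyts [10] extended Nazarov's random polytope to general measures. Her lower bound depends on the variance of the norm, the counterpart of our $\kappa$. For general product measures with bounded densities, [11] gives an upper bound linear in $N$. These results concern infinitesimal Euclidean enlargements. Watermarking calls for finite, box-shaped enlargements and very small probabilities.

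## 1.3 Aims and results

We interpret "without host interference rejection" as convexity of the region in which the detector reports no watermark. Section 2.3 explains this choice.

In the Gaussian approximation of [1], the double-sided scheme has the false alarm exponent

$$\frac{a^2\mu^2}{2(\sigma_X^2+\sigma^2)}=\max_{\theta\ge0}\{a\mu\theta-\sigma^2\theta^2/2-\sigma_X^2\theta^2/2\},$$

where $\sigma_X^2$ is the host variance. The last term is the host interference. For weak watermarks, weak Gaussian attacks and regular light-tailed hosts, we prove that convex detectors can reduce this term to $\kappa\theta^4/8$, and no further. The impossibility half, with its exact constant, is the main contribution.

Several ideas are borrowed. Selecting a codeword that matches the host goes back to [12, 13], and a selection among several cones is used in [14]. Our detector is a random polytope in the spirit of [8, 10], and its graded thresholds resemble the index selection of [15]. The induction over coefficients follows the pattern of convex concentration inequalities [16]. The truncation for heavy tails is classical [17].

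Chapter 2 states the model and the theorems. Chapter 3 builds the scheme, and Chapter 4 proves that it cannot be beaten. Chapter 5 compares it with quantization and multiplicative embedding, and Chapter 6 concludes. The central inequality is proved in Appendix A.

# Chapter 2 Problem Formulation

## 2.1 Notation

The host $\mathbf X=(X_1,\dots,X_N)$ has i.i.d. entries with pdf $f_X$. A *mask* is a Borel function $m\ge0$ with $\mu=E\,m(X)>0$. An embedder is any rule, possibly randomized, that outputs $\mathbf S$ with

$$|S_i-X_i|\le a\,m(X_i),\qquad i=1,\dots,N. \tag{2.1}$$

The attack $\mathbf V$ is independent of $(\mathbf X,\mathbf S)$ and has i.i.d. $\mathcal N(0,\sigma^2)$ entries, with $\sigma=0$ allowed. A detector reports a watermark when its input lies outside an *acceptance region* $A$. Thus

$$p_{fa}=P(\mathbf X+\mathbf V\notin A),\qquad p_m=P(\mathbf S+\mathbf V\in A).$$

We write $|\cdot|_1$ for the $\ell^1$ norm, $\mathbf e_i$ for the coordinate vectors, $\|U\|_p=(E|U|^p)^{1/p}$, and $E[U;F]=E[U1_F]$. The letter $C$ denotes constants that do not depend on $N$, $a$ or $\sigma$.

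## 2.2 Hosts and masks

The host and the mask are fixed. We call them *regular* if two conditions hold.

**(R1)** All moments of $X$ are finite. The pdf is continuous and positive on an open interval $I$, and zero outside it.

**(R2)** There is a Borel function $t:I\to(0,\infty)$ with $m\le C_0t$ and $E\,t(X)^{-s_0}<\infty$ for some $C_0,s_0>0$. Moreover, $X\pm t(X)$ have pdfs $\rho_\pm f_X$ with $E\rho_\pm(X)^3<\infty$.

By Hölder's inequality, $X+t(X)$ then has all moments, and so do $t(X)$ and $m(X)$.

The main example is the Generalized Gaussian Distribution (GGD), $f_X(x)\propto e^{-|\beta x|^c}$ with $c>0$, together with any mask $m(x)\le C(1+|x|)$. This covers constant masks, multiplicative masks and Watson's contrast mask. To check (R2), take $t(x)=\tau(1+|x|)$. The pdfs of $X\pm t(X)$ at $y$ are at most $Cf_X((|y|-\tau)_+/(1+\tau))$. Hence any $\tau\in(0,1)$ with $(1+\tau)^c<3/2$ works.

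## 2.3 Convex detectors

We call a detector *convex* if $A$ is closed and convex. For a closed set $A$, convexity is equivalent to each of the following.

1. Strengthening a watermark never hides it: if $\mathbf x\in A$ and $\mathbf x+\mathbf u\notin A$, then $\mathbf x+\lambda\mathbf u\notin A$ for all $\lambda\ge1$.
2. The detector fires when one of countably many linear correlators exceeds its own threshold.

The first restates the definition, and the second is the separation theorem. The first property is what makes embedding at maximum strength safe. The double-sided additive detector has it, since its acceptance region is a slab. Quantization detectors do not.

Fix $\alpha\in(0,1)$ and define

$$\Lambda=\sup\{\ln(1/p_{fa}):\ \text{embedder obeying (2.1), convex detector},\ p_m\le\alpha\}.$$

A shared random key changes none of our results. By Markov's inequality, some value of the key has detection probability at least $(1-\alpha)/2$ and false alarm probability at most $4p_{fa}/(1-\alpha)$.

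## 2.4 Main theorems

Put

$$\kappa=\min_k Var(X^2-kX)>0,\qquad K=\max_{\theta\ge0}\{a\mu\theta-\sigma^2\theta^2/2-\kappa\theta^4/8\}. \tag{2.2}$$

The *weak regime* is any sequence of parameters with

$$N\to\infty,\qquad a\to0,\qquad\sigma\to0,\qquad NK/\ln N\to\infty. \tag{2.3}$$

The ratio $a/\sigma$ is unrestricted.

**Theorem 2.1.** Let the host and mask be regular, with $Ee^{s_1|X|}<\infty$ for some $s_1>0$. In the weak regime,

$$\Lambda=(1+o(1))NK.$$

This value is attained by an embedder that meets (2.1) with equality at every coefficient.

Under no attack,

$$K=\tfrac34(2/\kappa)^{1/3}(a\mu)^{4/3}. \tag{2.4}$$

A false alarm probability $e^{-\lambda}$, with $\ln N\ll\lambda\ll N$, therefore requires a strength of order $(\lambda/N)^{3/4}$. The double-sided scheme requires order $(\lambda/N)^{1/2}$.

**Theorem 2.2.** Let the host be GGD with $0<c<1$, let $m(x)\le C(1+|x|)$, and put $G=(\beta a\mu N)^c$.

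(a) In the weak regime, $\Lambda\le(1+o(1))\min\{NK,G\}$. Equality holds if $NK/G$ tends to $0$ or to $\infty$.

(b) If $a>0$ and $\sigma\ge0$ are fixed and $N\to\infty$, then $\Lambda=(1+o(1))G$. The double-sided scheme attains this value.

We record some facts about $K$. The maximizer $\theta_*$ in (2.2) satisfies $a\mu=\sigma^2\theta_*+\kappa\theta_*^3/2$. Hence $\theta_*\to0$ as $a\to0$, and

$$K=\sigma^2\theta_*^2/2+3\kappa\theta_*^4/8,\qquad K\le a\mu\theta_*\le2K. \tag{2.5}$$

Substituting $\lambda\theta$ for $\theta$, and testing $\theta=Ca$ with $C$ large, we obtain respectively

$$K(\lambda a)\le\lambda^2K(a)\ \text{ for }\lambda\ge1,\qquad a^2=o(K)\ \text{ as }a,\sigma\to0. \tag{2.6}$$

Finally, (2.4) is an upper bound on $K$ for every $\sigma$. So in the weak regime $aN\ge N^{1/4}$ for large $N$.

# Chapter 3 Multi-Sided Embedding and Detection

## 3.1 Embedding and decision rules

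Let $k$ be the minimizer in (2.2), which is zero for a symmetric host. For small $\theta>0$ put $\nu=-k\theta^2/2$, so that $|\nu|<\theta$. List the $2^N$ patterns in $\{\nu-\theta,\nu+\theta\}^N$ in a uniformly random order $\mathbf w_1,\mathbf w_2,\dots$. The decision statistic is

$$L(\mathbf y)=\max_j\{\langle\mathbf w_j,\mathbf y\rangle-\ln j\}, \tag{3.1}$$

and $A=\{L\le\psi\}$ is convex. The embedder finds a pattern $\mathbf w$ that attains $L(\mathbf x)$ and outputs

$$s_i=x_i+a\,m(x_i)\,\mathrm{sgn}(w_i). \tag{3.2}$$

As in the double-sided rule, the host only selects the pattern. The detector needs no local mask values.

Put $\zeta(x)=\nu x+\ln\cosh\theta x$. Then

$$2^{-N}\sum_je^{\langle\mathbf w_j,\mathbf x\rangle}=\exp\sum_i\zeta(x_i). \tag{3.3}$$

**Lemma 3.1.** For each $\mathbf x$, with probability at least $1-1/N$ over the order,

$$L(\mathbf x)\ge\sum_i\zeta(x_i)-\ln\big(eN(2\theta|\mathbf x|_1+1)\big).$$

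*Proof.* The correlations $\langle\mathbf w_j,\mathbf x\rangle$ are covered by at most $n=2\theta|\mathbf x|_1+1$ intervals $[z,z+1)$. By (3.3), one of these contains a fraction $r$ of the patterns with $re^{z+1}\ge n^{-1}\exp\sum_i\zeta(x_i)$.

The first index $j$ of such a pattern has mean $(2^N+1)/(r2^N+1)\le1/r$. So $j\le N/r$ with probability at least $1-1/N$, and then $L(\mathbf x)\ge z+\ln r-\ln N$. ∎

## 3.2 Probability of miss

Work in the weak regime and fix $\varepsilon\in(0,1/4)$. We shall take $\theta=\theta_*$ or $\theta=\varepsilon\theta_*$. Put

$$\ell=a\mu N,\qquad\bar\zeta=\zeta-E\zeta(X),\qquad\psi=NE\zeta(X)+(1-\varepsilon)\theta\ell.$$

By (2.5), $\varepsilon NK\le\theta\ell\le2NK$. Also,

$$|\bar\zeta(x)|\le C\theta^2(1+x^2),\qquad\bar\zeta(x)/\theta^2\to\tfrac12\big[x^2-kx-E(X^2-kX)\big]. \tag{3.4}$$

By Lemma 3.1 and (3.2), with probability tending to one,

$$L(\mathbf S+\mathbf V)-NE\zeta(X)\ge a(\theta-|\nu|)\sum_im(X_i)+\sum_i\bar\zeta(X_i)+\langle\mathbf w,\mathbf V\rangle-C\ln N.$$

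The first term is $(1+o(1))\theta\ell$ in probability, by the law of large numbers. The next two have mean zero and variance $O(NK)$, by (2.5) and (3.4). They and the logarithm are therefore $o(NK)$ in probability. Hence $p_m\to0$.

## 3.3 Probability of false alarm

Bound $e^{L}$ by the sum over $j$, and average over the order and the noise. Since $\sum_j1/j\le N+1$, (3.3) and Markov's inequality give

$$P(L(\mathbf x+\mathbf V)>\psi)\le(N+1)\min\Big\{1,\exp\Big(\sum_i\bar\zeta(x_i)-z\Big)\Big\},$$

where $z=(1-\varepsilon)\theta\ell-N\sigma^2(\theta+|\nu|)^2/2$. For $0<\lambda\le1$ we have $\min\{1,y\}\le y^\lambda$. So for any truncation level $\ell_0\le\infty$,

$$p_{fa}\le NP(|X|>\ell_0)+(N+1)e^{-\lambda z}\big(E[e^{\lambda\bar\zeta(X)};|X|\le\ell_0]\big)^N. \tag{3.5}$$

**(1) Hosts with an exponential moment.** Take $\theta=\theta_*$, $\lambda=1$ and $\ell_0=\infty$. Use $e^y\le1+y+y^2e^{y_+}/2$, the bound $|\zeta(x)|\le2\theta|x|$, and (3.4). Dominated convergence gives

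$$E[e^{\lambda\bar\zeta(X)};|X|\le\ell_0]\le1+(1+o(1))\lambda^2\kappa\theta^4/8. \tag{3.6}$$

By (2.5) and (3.5), $\ln(1/p_{fa})\ge(1-2\varepsilon-o(1))NK$.

**(2) GGD hosts with $c<1$.** Here $\nu=0$. Take $\ell_0=\ell$. Since $G\gg\ln N$, the first term of (3.5) is $e^{-(1+o(1))G}$. Suppose that

$$\lambda\theta\ell\le(1-\varepsilon)G. \tag{3.7}$$

For $|x|\le\ell$ we then have $\lambda\bar\zeta(x)\le\lambda\theta|x|\le(1-\varepsilon)|\beta x|^c$. Also $E[\bar\zeta(X);|X|\le\ell]\le0$, because $\zeta$ increases with $|x|$. So dominated convergence again gives (3.6).

If $NK/G\to0$, then (3.7) holds for $\theta=\theta_*$ and $\lambda=1$. We obtain the same bound as in case (1).

If $NK/G\to\infty$, take $\theta=\varepsilon\theta_*$ and choose $\lambda$ to give equality in (3.7). Then $\lambda\to0$. The equation for $\theta_*$ gives $z\ge(1-2\varepsilon)\theta\ell$ and $N\kappa\theta^4\le2\theta\ell$. Thus $\lambda z\ge(1-3\varepsilon)G$ and $N\lambda^2\kappa\theta^4=o(G)$. Hence $\ln(1/p_{fa})\ge(1-3\varepsilon-o(1))G$.

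In each case some fixed order has both error probabilities at most three times their averages. Letting $\varepsilon\to0$ proves the lower bounds on $\Lambda$ in Theorems 2.1 and 2.2(a).

## 3.4 The double-sided scheme for heavy tails

Let $c<1$, and let $a$ and $\sigma$ be fixed. For a pattern $\mathbf w\in\{\pm1\}^N$, the double-sided embedder ensures $|\langle\mathbf w,\mathbf S\rangle|\ge a\sum_im(X_i)$. The threshold $(1-\varepsilon)\ell$ therefore gives $p_m\to0$. With $\ell_1=(1-2\varepsilon)\ell$, symmetry gives

$$p_{fa}\le2P\Big(\sum_iX_i>\ell_1\Big)+2P\Big(\sum_iV_i>\varepsilon\ell\Big).$$

The second term is exponentially small in $N$. For the first, truncate at $\ell_1$ and put $\lambda=(1-\varepsilon)(\beta\ell_1)^c/\ell_1$. As in case (2),

$$P\Big(\sum_iX_i>\ell_1\Big)\le NP(|X|>\ell_1)+e^{-\lambda\ell_1}(1+C\lambda^2)^N.$$

Since $N\lambda^2=O(N^{2c-1})=o(G)$, letting $\varepsilon\to0$ gives the lower bound in Theorem 2.2(b).

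# Chapter 4 Limits of Convex Detection

## 4.1 One coefficient

For a convex function $g\ge0$ and $x\in I$, define

$$(Tg)(x)=\max_{|s|\le am(x)}E\,g(x+s+V).$$

This is the best average response that the embedder can obtain from $g$. The maximum is attained at an endpoint.

**Lemma 4.1.** Fix a regular host and mask, $p\ge2$ and $\varepsilon>0$. The following holds for all sufficiently small $a$ and $\sigma$. Let $\pi$ be any probability measure, and let $g_\xi\ge0$ be a measurable family of convex functions with a common Lipschitz constant and $\int g_\xi(0)^p\,d\pi(\xi)<\infty$. Then

$$E\Big(\int(Tg_\xi)(X)^p\,d\pi\Big)^{1/p}\le e^{(1+\varepsilon)K/(p-1)}\Big(\int E\,g_\xi(X+V)^p\,d\pi\Big)^{1/p}. \tag{4.1}$$

The proof is in Appendix A. The required smallness of $a$ and $\sigma$ does not depend on the family. We need families because the embedder sees all the other coefficients, and $\xi$ will stand for these.

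## 4.2 Many coefficients

Let $F_0\ge0$ be convex and Lipschitz on $\mathbb R^N$. Obtain $F_i$ by applying $T$ to the $i$th variable of $F_{i-1}$. By induction, $F_i$ is convex in its last $N-i$ variables, with the same Lipschitz constant in them. Also by induction,

$$F_N(\mathbf x)\ge E\,F_0(\mathbf s+\mathbf V)\quad\text{whenever }|s_i-x_i|\le am(x_i)\text{ for all }i. \tag{4.2}$$

**Lemma 4.2.** Under the conditions of Lemma 4.1, with $\mathbf Y=\mathbf X+\mathbf V$,

$$E\,F_N(\mathbf X)\le e^{(1+\varepsilon)NK/(p-1)}\|F_0(\mathbf Y)\|_p.$$

*Proof.* Define

$$M_i=E_{X_1,\dots,X_i}\Big(E_{Y_{i+1},\dots,Y_N}F_i(X_1,\dots,X_i,Y_{i+1},\dots,Y_N)^p\Big)^{1/p}.$$

Fix $x_1,\dots,x_{i-1}$. Apply (4.1) to $g_\xi(y)=F_{i-1}(x_1,\dots,x_{i-1},y,\xi)$, with $\pi$ the law of $(Y_{i+1},\dots,Y_N)$. Averaging over the fixed variables gives $M_i\le e^{(1+\varepsilon)K/(p-1)}M_{i-1}$. Finally, $M_0=\|F_0(\mathbf Y)\|_p$ and $M_N=E\,F_N(\mathbf X)$. ∎

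## 4.3 The bound for all regular hosts

We prove $\Lambda\le(1+o(1))NK$ in the weak regime. No exponential moment is needed.

Take a scheme with $p_m\le\alpha$. We may assume $p_{fa}\le1/4$. Let $F_0(\mathbf y)$ be the $\ell^1$ distance from $\mathbf y$ to $A$, which is convex and Lipschitz.

By Markov's inequality, $A$ contains a point of $\ell^1$ norm at most $2E|\mathbf Y|_1$. Hence $F_0(\mathbf Y)\le|\mathbf Y|_1+CN$. Since $F_0$ vanishes on $A$, Hölder's inequality gives

$$\|F_0(\mathbf Y)\|_p\le p_{fa}^{(p-1)/p^2}\|F_0(\mathbf Y)\|_{p^2}\le CN\,p_{fa}^{(p-1)/p^2}. \tag{4.3}$$

A marked signal may lie only just outside $A$, so we give it a small extra push. If $\mathbf y\notin A$, there is a vector $\mathbf n$ with $\max_i|n_i|=1$ and $\langle\mathbf n,\mathbf y\rangle\ge\sup_{\mathbf z\in A}\langle\mathbf n,\mathbf z\rangle$. Moving along a coordinate with $|n_i|=1$ shows that, for every $\delta>0$,

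$$\sum_{i,\pm}F_0(\mathbf y\pm\delta\mathbf e_i)\ge\delta. \tag{4.4}$$

Build $F_N$ with the enlarged mask $\tilde m=m+\varepsilon t$, which is also regular. By (2.6), its exponent satisfies $\tilde K\le(1+\varepsilon E\,t(X)/\mu)^2K$.

Take $\delta=N^{-1-2/s_0}$. Since $a\ge1/N$, (R2) shows that $a\varepsilon t(X_i)\ge\delta$ for all $i$ with probability $1-O(1/N)$. On this event, all the points $\mathbf S\pm\delta\mathbf e_i$ obey the enlarged mask. Then (4.2) and (4.4) give

$$E\,F_N(\mathbf X)\ge\frac{\delta}{2N}\big(1-\alpha-O(1/N)\big).$$

Combining this with Lemma 4.2 and (4.3), we obtain

$$\ln\frac1{p_{fa}}\le\Big(\frac p{p-1}\Big)^2(1+\varepsilon)N\tilde K+C\ln N.$$

The last term is $o(NK)$. Letting $p\to\infty$ and $\varepsilon\to0$ after the limit (2.3) proves the bound. This completes the proof of Theorem 2.1. ∎

## 4.4 A second bound for heavy tails

Let the host be GGD with $c<1$, and put $R=(1+\varepsilon)a\mu N$. With probability at least $1-\alpha-o(1)$, both $|\mathbf S-\mathbf X|_1\le R$ and $\mathbf S+\mathbf V\notin A$.

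On this event $\mathbf S+\mathbf V$ is a convex combination of the $2N$ points $\mathbf Y\pm R\mathbf e_i$, so one of them is outside $A$. Therefore, for some fixed index and sign,

$$P(\mathbf Y\pm R\mathbf e_i\notin A)\ge\frac{1-\alpha-o(1)}{2N}.$$

Since $|y|^c\le|y\mp R|^c+R^c$, we have $f_X(y)\ge e^{-(\beta R)^c}f_X(y\mp R)$. Hence

$$\ln(1/p_{fa})\le(\beta R)^c+C\ln N.$$

This holds both in the weak regime and for fixed $a$ and $\sigma$. In both, $G\gg\ln N$, so $\Lambda\le(1+o(1))G$. This completes the proof of Theorem 2.2. ∎

Thus, for heavy tails, one large host coefficient can imitate the whole watermark before any convex detector.

# Chapter 5 Performance Comparisons

## 5.1 Spread spectrum versus quantization

Define $\Lambda_{\rm all}$ like $\Lambda$, but allow every measurable acceptance region. The constraint (2.1) is kept.

**Corollary 5.1.** Let the host be GGD with $c\ge1$, let $m\equiv1$, and assume the weak regime.

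(a) If $\sigma^3/a\to\infty$, then $\Lambda_{\rm all}/\Lambda\to1$.

(b) If $\sigma^3/a\to0$, then $\Lambda_{\rm all}/\Lambda\to\infty$.

*Proof.* (a) Testing $\theta=a/\sigma^2$ in (2.2) shows that $K=(1-o(1))a^2/(2\sigma^2)$.

Generate $(\mathbf X,\mathbf S)$ under both hypotheses and reveal it to the detector. When the watermark is present, the conditional log-likelihood ratio is Gaussian with mean $r/2$ and variance $r$, where $r=\sum_i(S_i-X_i)^2/\sigma^2\le Na^2/\sigma^2$. It exceeds $z=(1+\varepsilon)Na^2/(2\sigma^2)$ with probability $o(1)$. Hence $1-\alpha\le o(1)+e^zp_{fa}$. Theorem 2.1 now gives (a).

(b) We use Furon's sinusoidal scheme [6], a smooth form of quantization. Put $\tau=\sqrt{a^2+\sigma^2}$ and $b=a/\tau\le1$. Embed $s_i=x_i-a\sin(x_i/\tau)$, and detect with $\sum_i\cos(y_i/\tau)$. The watermark raises the mean of each term by

$$e^{-\sigma^2/(2\tau^2)}E[\cos(U-b\sin U)-\cos U],\qquad U=X/\tau\bmod2\pi.$$

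The integrand is at most $b$ in absolute value, and $U$ tends to the uniform law in total variation. For uniform $U$, the expectation is the Bessel function $J_1(b)\ge7b/16$. So the rise is eventually at least $b/4$.

With the threshold midway between the two means, Hoeffding's inequality bounds both error probabilities by $e^{-Nb^2/128}$. Finally, (2.4) gives $b^2/K\ge a^{2/3}/[C(a^2+\sigma^2)]\to\infty$. ∎

The boundary $\sigma^3=a\sigma_X^2$ has a simple form in the decibel ratios of [1], namely $\mathrm{WNR}=20\log_{10}(a/\sigma)$ and $\mathrm{DWR}=20\log_{10}(\sigma_X/a)$:

$$\mathrm{WNR}=-\tfrac23\,\mathrm{DWR}.$$

Far below this line, multi-sided spread spectrum is asymptotically optimal among all schemes. Far above it, quantization beats every correlator bank by an unbounded factor, even though it leaves part of the allowance unused.

## 5.2 Additive versus multiplicative embedding

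The double-sided multiplicative scheme of [1] correlates the features $|y_i|^c$. Our theorem also determines the best bank of these generalized correlators.

**Corollary 5.2.** Let the host be GGD with any $c>0$, let $m(x)=|x|$, and let $\sigma=0$. Allow every acceptance region that is closed and convex in the features $|y_i|^c$. If $a\to0$ and $Na^{4/3}/\ln N\to\infty$, the best value of $\ln(1/p_{fa})$ subject to $p_m\le\alpha$ is

$$(1+o(1))\,\tfrac34\Big(\frac{c^2}{1+c}\Big)^{1/3}Na^{4/3}.$$

*Proof.* The feature $Z=|\beta X|^c$ is Gamma distributed with shape $r=1/c$ and unit scale. With the mask $z\mapsto z$ it is regular, as one checks with $t(z)=z/4$. Its moments give $\mu=r$ and $\kappa=2r(r+1)$.

The embedder can move $z$ anywhere in $[(1-a)^cz,(1+a)^cz]$. This interval lies between two symmetric intervals about $z$ of half-width $(1+o(1))caz$. The signs of the $X_i$ only supply independent randomness. Apply Theorem 2.1 and (2.4) at both widths. ∎

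At the same DWR, additive embedding with $c\ge1$ has $2\sigma_X^4/Var(X^2)$ in place of $c^2/(1+c)$. The additive and multiplicative values are $2/5$ and $1/2$ for a Laplacian host, and $1$ and $4/3$ for a Gaussian host. Multiplicative embedding therefore wins in both cases, although the two double-sided schemes tie at $c=1$ [1, Section 6.6.5].

# Chapter 6 Conclusions and Future Work

## 6.1 Conclusions

For weak watermarks in regular light-tailed hosts, we have found the best false alarm exponent of convex detection, with its constant. The host and the mask enter only through $\kappa$ and $\mu$. The double-sided scheme falls short of this exponent by an unbounded factor. For GGD hosts with $c<1$ and a fixed strength, it is instead asymptotically optimal among detectors that are convex in the coefficients.

## 6.2 Future work

The bank (3.1) has $2^N$ patterns, and we make no claim about efficient implementation or about finite images. Theorem 2.2 does not determine $\Lambda$ when $NK$ and $G$ are comparable. Exponentially small miss probabilities and non-Gaussian attacks also remain to be treated.

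# Appendix A Proof of Lemma 4.1

The proof rests on one trade-off. The embedder gains in proportion to the average absolute slope of the functions $g_\xi^p$. That slope forces their average to curve, and the curvature raises the right side of (4.1) relative to the left.

## A.A Normalization

Put $q=1-1/p$ and $u_\xi(x)=(E\,g_\xi(x+V))^p$. Each $u_\xi$ is convex. Define

$$h(x)=\int u_\xi(x)\,d\pi,\qquad h_0(x)=\int E\,g_\xi(x+V)^p\,d\pi,\qquad h_1(x)=\int\max_\pm u_\xi(x\pm am(x))\,d\pi.$$

Then $h$ is convex, and $h_0\ge h$ by Jensen's inequality. Below, functions inside an expectation are evaluated at $X$, and primes denote right derivatives. No constant depends on the family.

Assume $C_0a\le1$, so that $X\pm am(X)\in I$ almost surely. If $Eh=0$, then $h$ vanishes on $I$ and the left side of (4.1) is zero. Otherwise we scale the family so that $Eh=1$. The claim becomes

$$\Psi:=p\ln E\,h_1^{1/p}-\ln E\,h_0\le(1+\varepsilon)K/q. \tag{A.1}$$

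Suppose that (A.1) fails along a sequence of families with $a,\sigma\to0$. In particular $\Psi>0$. All limits below are taken along this sequence.

Let $\omega(z)=p(z^{1/p}-1)$ for $z\ge1/2$, continued by its tangent line on $[0,1/2]$. This function is concave, with $0<\omega'\le2$ and $\omega'(1)=1$. It dominates $p(z^{1/p}-1)$, so

$$\Psi\le E\,\omega(h_1)-\ln E\,h_0. \tag{A.2}$$

The function $D(z)=z-1-\omega(z)$ is convex and nonnegative. It satisfies

$$D(z)\sim\tfrac q2(z-1)^2\ \text{ as }z\to1,\qquad\min\{(z-1)^2,|z-1|\}\le C\,D(z).$$

Put $d=E\,D(h)=-E\,\omega(h)$, so that $0\le d\le-\omega(0)$. It follows that

$$E[(h-1)^2;|h-1|\le1]+E[|h-1|;|h-1|>1]\le Cd,\qquad E|h-1|\le C\sqrt d. \tag{A.3}$$

For each compact interval $J\subset I$, we deduce

$$\sup_J|h-1|+\sup_J|h'|\le C_J\sqrt d. \tag{A.4}$$

Indeed, fix four separated compact intervals in $I$, two on each side of $J$. The pdf is bounded below on them, so each contains a point where $|h-1|\le C\sqrt d$. Between the two inner points, $h'$ lies between the slopes of the two outer chords. This gives (A.4).

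Fix a small $\eta>0$. Let $Q$ be the monic quadratic that is orthogonal to $1$ and $x$ under $E[\,\cdot\,;X\in J]$, and put $\kappa_J=E[Q^2;X\in J]$. As $J$ increases to $I$, the truncated moments converge, so $\kappa_J\to\kappa$. We fix $J$ with

$$P(X\in J)\ge1-\eta,\qquad\kappa_J\ge(1-\eta)\kappa,$$

and a point $x_0\in J$. Constants may now depend on $\eta$ and $J$.

Put $B(x)=\int|u_\xi'(x)|\,d\pi$. Every $u_\xi'$ is nondecreasing, so on $J$

$$|B(x)-B(x_0)|\le|h'(x)-h'(x_0)|\le2C_J\sqrt d.$$

With $B_1=(B(x_0)-2C_J\sqrt d)_+$, we therefore have $B\ge B_1$ on $J$.

## A.B The gain from embedding

Let $r_\xi\ge0$ be $u_\xi$ minus its tangent line at $x_0$, and put $R=\int r_\xi\,d\pi$. By (A.4),

$$R(x)\le|h(x)-1|+C\sqrt d\,(1+|x|). \tag{A.5}$$

For $0\le s\le t$, convexity gives $r_\xi(x\pm s)-r_\xi(x)\le(s/t)\,r_\xi(x\pm t)$. Taking $s=am(x)$ and $t=t(x)$, we obtain

$$h_1(x)\le h(x)+am(x)B(x_0)+C_0a\sum_\pm R(x\pm t(x)).$$

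Put $\omega_0=\omega-\omega(0)$. This function is increasing and subadditive, and $\omega_0(y)\le C\min\{y,y^{2/3}\}$ because $p\ge2$. Concavity of $\omega$ and (R2) give

$$E\,\omega(h_1)\le-d+aB(x_0)E[m\,\omega'(h)]+\sum_\pm E[\rho_\pm\,\omega_0(C_0aR)].$$

By Hölder's inequality, the last sum is at most $C\|\omega_0(C_0aR)\|_{3/2}$. Insert (A.5). Use the bound $Cy^{2/3}$ for the term $|h-1|$ where it exceeds $1$, and the bound $Cy$ for everything else. By (A.3), the sum is at most $Ca\sqrt d+C(ad)^{2/3}$.

Replacing $B(x_0)$ by $B_1$ costs another $Ca\sqrt d$. By Young's inequality, these errors total at most $\eta d+Ca^2$. So (A.2) yields

$$\Psi\le aB_1E[m\,\omega'(h)]-(1-\eta)d-\ln E\,h_0+Ca^2. \tag{A.6}$$

## A.C Slope forces curvature

Each $u_\xi$ is the $p$th power of a nonnegative convex function. Hence $u_\xi''\ge q(u_\xi')^2/u_\xi$ almost everywhere, with $0/0=0$. The singular part of the second derivative is nonnegative.

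Integrate over $\xi$ and use the Cauchy–Schwarz inequality $B^2\le h\int(u_\xi')^2/u_\xi\,d\pi$. For $x<y$ in $J$, this gives

$$h'(y)-h'(x)\ge\gamma(y-x),\qquad\gamma=\frac{qB_1^2}{1+C_J\sqrt d}. \tag{A.7}$$

With (A.4), it follows that $B_1\le Cd^{1/4}$. In particular $B_1$ is bounded. Since $\Psi>0$ and $E\,h_0\ge1$, (A.6) now forces $d\to0$, and so $B_1\to0$.

By (A.4), $h\to1$ uniformly on compact subsets of $I$. Dominated convergence gives

$$E[m\,\omega'(h)]\to\mu. \tag{A.8}$$

Put $\theta=qB_1$. Then $\gamma=(1-o(1))\theta^2/q$.

## A.D The cost of curvature

Every convex function $\phi$ on $J$ satisfies $E[\phi Q;X\in J]\ge0$. To see this, recall that the orthogonal polynomial $Q$ has two distinct roots in $J$. Subtract from $\phi$ the affine function that agrees with it at these roots. The expectation is unchanged, and the product of the remainder with $Q$ is nonnegative.

By (A.7), we may take $\phi(x)=h(x)-1-\gamma x^2/2$. This gives $E[(h-1)Q;X\in J]\ge\gamma\kappa_J/2$. By the Cauchy–Schwarz inequality,

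$$E[(h-1)^2;X\in J]\ge\gamma^2\kappa_J/4.$$

Since $h\to1$ uniformly on $J$,

$$d\ge(1-o(1))\,\frac q2\cdot\frac{\gamma^2\kappa_J}4\ge(1-\eta-o(1))\frac{\kappa\theta^4}{8q}. \tag{A.9}$$

## A.E The cost of noise

Let $\sigma>0$. Shifting $V$ by $b$ multiplies its pdf by $e^{bV/\sigma^2-b^2/(2\sigma^2)}$. Hölder's inequality with exponents $p$ and $1/q$ therefore gives

$$u_\xi(x+b)\le e^{b^2/(2q\sigma^2)}E\,g_\xi(x+V)^p.$$

Take $b=\pm\sigma^2\theta$, with the sign of $u_\xi'(x)$. By convexity, the left side is at least $u_\xi(x)+\sigma^2\theta|u_\xi'(x)|$. Put $z=\sigma^2\theta^2/q$, which tends to zero. Integrating over $\xi$, we find that uniformly on $J$

$$h_0\ge e^{-z/2}(h+z)\ge h+(1-o(1))z/2.$$

Elsewhere $h_0\ge h$. Hence

$$\ln E\,h_0\ge(1-\eta-o(1))\frac{\sigma^2\theta^2}{2q}. \tag{A.10}$$

This also holds trivially for $\sigma=0$.

## A.F Conclusion of the proof

Insert (A.8), (A.9) and (A.10) into (A.6). Far enough along the sequence,

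$$q\Psi\le(1+\eta)a\mu\theta-(1-\eta)^3\Big(\frac{\sigma^2\theta^2}2+\frac{\kappa\theta^4}8\Big)+Ca^2.$$

By both parts of (2.6), the right side is at most $\big[(1+\eta)^2(1-\eta)^{-3}+o(1)\big]K$. For small $\eta$ this is eventually below $(1+\varepsilon)K$, which contradicts the failure of (A.1). ∎
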